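\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\oO}{\mathcal{O}_\epsilon}
\newcommand{\m}{\mathfrak{m}_\epsilon}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\theenumi}{\alph{enumi}}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
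\allowdisplaybreaks

\begin{document}

\title[The optimal tradeoff between error tolerance and deviation frequency]{On the optimal tradeoff between almost sure error tolerance and deviation frequency for a mean in martingale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real mean is observed in martingale difference noise with conditional variances at most $1$. Given an error tolerance $\e_n\downarrow0$ with $\sqrt n\,\e_n\uparrow\infty$, we ask how often an estimator must miss the mean by more than $\e_n$. We show that for large $k$ the minimax probability of at least $k$ misses is $\min\{1,\Psi(k)\}$, where
\[
\Psi(k)=\sum_{n\ge k}\frac{\e_n}{\sqrt n}\,e^{-(n+k)\e_n^2/2},
\]
up to absolute constants in front of $\Psi$ and of $k$. A single M-estimator attains the upper bound, and the lower bound holds for every estimator already under Gaussian noise. We deduce necessary and sufficient series tests for the moments, under a doubling condition, of the number of misses and of the last miss. The two tests differ. We also extend the divergence half of the Kolmogorov--Erd\H{o}s--Feller test to all estimators of a Gaussian mean, for almost every mean. If $\sqrt n\,\e_n$ is normalized slowly varying and $\Psi$ is finite, we find the sharp constant in front of $k$. It is $1$ for the best estimator, which is tuned to $k$, and $1/4$ for the Gaussian sample mean. For tolerances such as $\ln(n)/\sqrt n$, the least number of misses that can be guaranteed with high confidence is thus asymptotically one quarter of that of the Gaussian sample mean.
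\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent An estimator $\hat\theta_n$ converges almost surely to $\theta$ with \textit{error tolerance} $\epsilon=(\e_n)_{n\in\NN}$ if the deviations $|\hat\theta_n-\theta|>\e_n$ eventually stop. This says nothing about their number $\oO$, the \textit{deviation frequency}, or about the index $\m$ of the last one, the \textit{modulus of convergence}. Building on \cite{EH22}, Estrada, H\"ogele and Steinicke \cite{EHS23} proposed to quantify almost sure convergence by a tradeoff: a more generous tolerance gives $\oO$ and $\m$ lighter tails. They developed this idea for martingales and M-estimators from the Borel--Cantelli type bound
\begin{equation}\label{e:EHS}
\EE[\sS(\oO)]\le\EE[\sS(\m)]\le\sum_{n\ge1}a_n\sum_{m\ge n}\PP(|\hat\theta_m-\theta|>\e_m),\qquad \sS(k)=a_1+\dots+a_k .
\end{equation}
This is an upper bound for a given estimator, and it is the same for both quantities. Two questions remain.
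\begin{enumerate}
\item What is the true tradeoff? For a given tolerance, how light can the tail of $\oO$ be made, by any estimator?
\item Does the deviation frequency obey the same tradeoff as the modulus of convergence?
\end{enumerate}

We answer both questions for observations $Y_n=\theta+\Delta X_n$, where $\theta\in\RR$ and the $\Delta X_n$ are martingale differences with conditional variances at most $1$. Let $\mM$ be the class of all such models. Throughout, $\e_n\downarrow0$ and $\sqrt n\,\e_n\uparrow\infty$. Put
\begin{equation}\label{e:Psi}
q_n:=\frac{\e_n}{\sqrt n}\,e^{-n\e_n^2/2},\qquad
\Psi(s):=\sum_{n\ge s}q_n\,e^{-s\e_n^2/2},\qquad
R(k):=\inf_{\hat\theta}\,\sup_{\PP\in\mM}\PP(\oO\ge k).
\end{equation}
The series $\sum_nq_n$ is that of the Kolmogorov--Erd\H{o}s--Feller test \cite{Er42,Fe43}: the Gaussian sample mean has finitely many deviations if and only if it converges. Theorem~\ref{thm:main} states that, with absolute constants $c,C>0$ and for all large $k$,
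\begin{equation}\label{e:master}
c\,\min\{1,\Psi(2k)\}\le R(k)\le C\,\Psi(k/200).
\end{equation}
One formula thus covers all tolerances from the law of the iterated logarithm to almost constant ones. It implies (Theorem~\ref{thm:test}) that, for an unbounded nondecreasing doubling function $\sS$, some estimator has throughout $\mM$
\begin{equation}\label{e:tests}
\begin{aligned}
\EE[\sS(\oO)]<\infty\quad&\text{if and only if}\quad\sum_nq_n\,\sS(\e_n^{-2})<\infty,\\
\EE[\sS(\m)]<\infty\quad&\text{if and only if}\quad\sum_nq_n\,\sS(n)<\infty.
\end{aligned}
\end{equation}

Consider the motivating example of \cite{EHS23}, $\e_n=\sqrt{\alpha\ln(n)/n}$. For the sample mean in sub-Gaussian noise, \eqref{e:EHS} gives moments of order $r<\alpha/2-1$. By \eqref{e:tests}, the moments of $\m$ that can be made finite are exactly those of order $r<\alpha/2$, and a variance bound suffices for them. The deviation frequency has in addition the critical moment $r=\alpha/2$ if and only if $\alpha>3$. Its optimal tail is smaller than that of the modulus by the factor $(\ln k)^{\alpha/2}$. The answer to (b) is therefore negative.

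The tradeoff matters most close to the best possible rate, and there we determine the constant in front of $k$. Suppose that $\sqrt n\,\e_n$ varies slowly in the sense of \eqref{e:slow} below and that $\sum_n q_n<\infty$. Theorem~\ref{thm:sharp} shows that for every $\eta\in(0,1)$ and all large $k$
\begin{equation}\label{e:sharpintro}
c_\eta\,\Psi((1+\eta)k)\le R(k)\le C_\eta\,\Psi((1-\eta)k),
\end{equation}
while the Gaussian sample mean satisfies the same bounds with $k/4$ in place of $k$. The exponent in $\Psi(k)$ is $-(n+k)\e_n^2/2$. In this sense \textit{the permission to deviate $k$ times is worth exactly $k$ additional observations}, of which the sample mean uses one quarter. For $\e_n=\ln(n)/\sqrt n$, for instance, the least number of deviations that can be guaranteed with probability $1-\tau$ is asymptotically a quarter of the number for the sample mean, as $\tau\to0$ (Corollary~\ref{cor:quarter}). This holds although the sample mean is the maximum likelihood estimator for Gaussian data. The estimator behind \eqref{e:sharpintro} depends on $k$, just as a confidence interval depends on its level.

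The last time and the number of boundary crossings of a \textit{given} random walk are classical subjects. Strassen \cite{St67} studied the last crossing of upper class boundaries. Slivka \cite{Sl69} showed that the number of crossings of the iterated logarithm boundary has no power moments, and Lai and Lan \cite{LL76} related moments of both quantities to moments of the increments. The time scale $\e_n^{-2}$ in \eqref{e:tests} is familiar from sojourns of Gaussian processes above high levels \cite{Be92}. Hjort and Fenstad \cite{HF92} obtained limit laws for both quantities when a constant tolerance tends to zero, together with asymptotic optimality properties of maximum likelihood in that regime. Lower bounds of iterated logarithm order for \textit{arbitrary} procedures are due to Farrell \cite{Fa64} for tests and to Duchi and Haque \cite{DH24} for time-uniform estimation. Confidence sequences of that order were constructed in \cite{HRMS21} and, under a conditional variance bound only, in \cite{WR23}. These time-uniform results concern the event that no deviation occurs. We are not aware of earlier two-sided bounds, over all estimators, for the number of deviations from a shrinking tolerance.

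Our lower bounds combine a reflection of the parameter in the sample mean with the second moment method of Chung and Erd\H{o}s \cite{CE52}. The sharp constant needs a packing argument with a continuum of parameters. The upper bounds start from an M-estimator of Catoni's type \cite{Ca12}, retuned along a sequence of time windows as in the stitching method of \cite{HRMS21,WR23}. To attain \eqref{e:sharpintro} we follow this estimator at limited speed and then shift the result, one bit at a time, in the direction in which it has been moving.

\section*{\textbf{Organization of the article}}

Section~\ref{s:lower} contains the lower bound for arbitrary estimators. Section~\ref{s:upper} introduces the M-estimator and its crossing estimates. In Section~\ref{s:general} we prove \eqref{e:master} and \eqref{e:tests} and give examples. Section~\ref{s:sharp} is devoted to \eqref{e:sharpintro} and the factor four. Section~\ref{s:outlook} records what remains open.

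\section*{\textbf{Preliminaries and notation}}

The class $\mM$ consists of the laws of all sequences $Y_n=\theta+\Delta X_n$, $n\in\NN$, where $\theta\in\RR$ and $(X_n)_{n\ge0}$ is a martingale for some filtration $(\fF_n)$, with $X_0=0$ and $\EE[(\Delta X_n)^2\,|\,\fF_{n-1}]\le1$. Any other known variance bound reduces to this one by scaling. The noise is \textit{sub-Gaussian} if $\EE[e^{u\Delta X_n}\,|\,\fF_{n-1}]\le e^{u^2/2}$ for all $u\in\RR$. This includes the Azuma--Hoeffding case $|\Delta X_n|\le1$. The sample mean is $\bar Y_n=\theta+X_n/n$.

Under $\PP_\theta$ the $Y_n$ are i.i.d.\ with law $N(\theta,1)$. For a Borel set $A$ of Lebesgue measure $0<|A|<\infty$, we write $\PP_A$ for the law under which $\theta$ is uniform on $A$ and the data follow $\PP_\theta$.

An \textit{estimator} is any sequence of Borel functions $\hat\theta_n=\hat\theta_n(Y_1,\dots,Y_n)$. An index $n$ is a \textit{deviation} if $|\hat\theta_n-\theta|>\e_n$. We denote by $\oO$ the number of deviations and by $\m$ their supremum, with $\sup\emptyset=0$.

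\begin{defn}
Put $\phi_n:=\sqrt n\,\e_n$. A positive sequence $\epsilon$ is \textbf{admissible} if $\e_n\to0$, $\phi_n\to\infty$ and, from some index $n_0$ on, $\e_n$ is nonincreasing and $\phi_n$ is nondecreasing.
\end{defn}

All tolerances below are admissible. We enlarge $n_0$ so that $\e_{n_0}\le1/4$ and $\phi_{n_0}\ge2$. We often use that
\[
\e_n\sqrt{n/m}\le\e_m\le\e_n\qquad\text{for }n_0\le n\le m .
\]
Besides \eqref{e:Psi} we write $\Psi_0(s):=\sum_{n\ge s}q_n$. The standard normal tail $\tail$ satisfies $\tail(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1/2$ and $\tail(x)\le(2x)^{-1}e^{-x^2/2}$ for $x>0$, and $\tail(x)e^{x^2/2}$ is decreasing. Ville's inequality \cite{Vi39} states that a nonnegative supermartingale started at $1$ ever reaches the level $b$ with probability at most $1/b$. The letters $c,C$ denote positive constants that may change from line to line.

\section{\textbf{A quantitative second Borel--Cantelli lemma for arbitrary estimators}}\label{s:lower}

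\noindent We need two standard Gaussian estimates.

\begin{lem}\label{lem:pair}
Let $U,V$ be jointly Gaussian standard variables with correlation $\rho\in[0,1]$, and let $1\le x\le y$.
\begin{enumerate}
\item $\PP(|U|\ge x,|V|\ge y)\le4\,\tail(x)\,e^{-(1-\rho)y^2/16}$.
\item If $\rho\le1/2$ and $\rho y^2\le1$, then $\PP(|U|\ge x,|V|\ge y)\le C\,\tail(x)\tail(y)$ with an absolute constant $C$.
\end{enumerate}
\end{lem}

\begin{proof}
Each of the four sums $\pm U\pm V$ has variance at most $2+2\rho$. So the probability is at most $4\tail(z)$, where
\[
z^2=\frac{(x+y)^2}{2+2\rho}\ge\frac{(x+y)^2}{4}\Big(1+\frac{1-\rho}2\Big)\ge x^2+\frac{(1-\rho)y^2}8 .
\]
This gives (a). For (b), the joint density is at most $C\exp(-\frac{u^2+v^2}{2(1+\rho)})$, and $\tail(z/\sqrt{1+\rho})\le C\tail(z)$ whenever $z\ge1$ and $\rho z^2\le1$.
\end{proof}

\begin{lem}[\textbf{Deviations that no estimator avoids}]\label{lem:lower}
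There is an absolute constant $c>0$ with the following property. For every Borel set $A$ with $0<|A|<\infty$ there is $k_0=k_0(\epsilon,A)$ such that, for every estimator and all integers $k\ge k_0$ and $0\le\ell\le k$,
\[
\PP_A\Big(\bigcup_{n\ge k}\big\{\text{more than $\ell/2$ of $n,\dots,n+\ell$ are deviations}\big\}\Big)\ge c\,\min\Big\{1,\sum_{n\ge k}q_ne^{-\ell\e_n^2/2}\Big\}.
\]
\end{lem}

\begin{proof}
Translation is continuous in $L^1$, so we can choose $k_0\ge n_0$ with $|A\cap(A+h)|\ge|A|/2$ for $|h|\le4\e_{k_0}$. For $n\ge k$ let
\[
G_n:=\{|\bar Y_{n+\ell}-\theta|>\e_n\},\qquad y_n:=\sqrt{n+\ell}\,\e_n\in[\phi_n,\sqrt2\phi_n],\qquad p_n:=\PP_A(G_n)=2\tail(y_n).
\]
Then $\e_n^2p_n\asymp q_ne^{-\ell\e_n^2/2}$. Let $E_n$ be the part of $G_n$ on which more than $\ell/2$ of the indices $n,\dots,n+\ell$ are deviations.

\smallskip
\noindent\textit{Step 1: Reflection.} Put $t=n+\ell$ and $\theta^*=2\bar Y_t-\theta$. Fix $Y_1,\dots,Y_t$. The map $\theta\mapsto\theta^*$ preserves Lebesgue measure, the likelihood, and the set
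\[
\{\theta:\ \theta\in A,\ \theta^*\in A,\ |\theta-\bar Y_t|>\e_n\}.
\]
On this set $|\theta-\theta^*|>2\e_j$ for $n\le j\le t$. Each such $j$ is therefore a deviation for $\theta$ or for $\theta^*$, and one of the two parameters has more than $\ell/2$ of them. Hence $\PP_A(E_n)\ge\frac12\PP_A(G_n\cap\{\theta^*\in A\})$.

Now $\theta^*=\theta+2X_t/t$, where $X_t$ is independent of $\theta$. Moreover $\PP_A(\e_n<|X_t|/t\le2\e_n)\ge p_n/2$. By the choice of $k_0$,
\begin{equation}\label{e:reflect}
\PP_A(E_n)\ge p_n/8 .
\end{equation}

\noindent\textit{Step 2: Second moment.} Let all indices range over a finite interval $[k,K]$ and put $\mu=\sum_n\e_n^2p_n$. We claim that
\begin{equation}\label{e:second}
\sum_{n\le m}\e_n^2\e_m^2\,\PP_A(G_n\cap G_m)\le C(\mu+\mu^2).
\end{equation}
The correlation $\rho$ of $X_{n+\ell}$ and $X_{m+\ell}$ satisfies $\rho^2=\frac{n+\ell}{m+\ell}\le\frac{2n}m$ and $1-\rho\ge\frac{m-n}{4m}$. For pairs with $m\ge8n\phi_m^4$, Lemma~\ref{lem:pair}(b) applies, and they contribute at most $C\mu^2$. For the remaining pairs Lemma~\ref{lem:pair}(a) gives
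\[
\PP_A(G_n\cap G_m)\le2(p_n+p_m)\,r_{nm},\qquad r_{nm}:=e^{-(m-n)\e_m^2/64}.
\]
It suffices to bound $\sum_m\e_m^2r_{nm}$ for fixed $n$, and $\sum_n\e_n^2r_{nm}$ for fixed $m$, over these pairs.

If $m\le2n$, then $\e_m^2\le\e_n^2\le2\e_m^2$, and both sums are bounded by geometric series. If $2n<m<8n\phi_m^4$, then $r_{nm}\le e^{-\phi_m^2/128}$, and
\[
\sum_m\e_m^2r_{nm}\le C\sum_m\frac1{m\phi_m^4}\le C\sum_{m>2n}\frac{n}{m^2}\le C,\qquad
\sum_n\e_n^2r_{nm}\le\phi_m^2\big(1+\ln(8\phi_m^4)\big)e^{-\phi_m^2/128}\le C .
\]
This proves \eqref{e:second}.

Let $Z=\sum_n\e_n^2\ind(E_n)$. Since $E_n\subseteq G_n$, \eqref{e:reflect} and \eqref{e:second} yield
\[
\PP_A(Z>0)\ge\frac{\EE_A[Z]^2}{\EE_A[Z^2]}\ge\frac{c\mu}{1+\mu}.
\]
Now let $K\to\infty$.
\end{proof}

\section{\textbf{Crossing estimates under a conditional variance bound}}\label{s:upper}

\noindent Starting from $n_0$, define windows $W_j=[n_j,n_{j+1})\cap\NN$ by
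\[
u_j:=\e_{n_j},\qquad\xi_j:=\phi_{n_j},\qquad n_{j+1}:=n_j+\lceil n_j/\xi_j\rceil,\qquad j\ge0 .
\]
Then $n_{j+1}\le2n_j$, $n_{j+1}/n_j\to1$ and $u_{j+1}/u_j\to1$. For $n\in W_j$ we have $n\le n_j(1+1/\xi_j)$, and therefore
\begin{equation}\label{e:window}
\xi_j\le\phi_n\le\sqrt n\,u_j\le\xi_j+\tfrac12 .
\end{equation}
The levels $L_j:=\xi_j^2(\frac12-3u_j^2)-\frac18$ are nondecreasing and satisfy $L_j\ge\xi_j^2/4$.

\begin{defn}\label{def:T}
For $n\in W_j$, the \textbf{M-estimator} $T_n$ is the unique solution $t$ of
\[
\sum_{i=1}^n\arsinh\big(u_j(Y_i-t)\big)=0 .
\]
For $n<n_0$ put $T_n=0$.
\end{defn}

We treat two cases together. In \textit{case I} the law is any member of $\mM$, $T_n$ is the M-estimator, and $\kappa:=1/20$. In \textit{case II} the noise is sub-Gaussian, $T_n$ stands for the sample mean, and $\kappa:=1/8$. For $s\in\RR$ let
\[
B_n(s):=\Big\{|T_n-\theta|>\e_n\Big(1+\frac s{2n}\Big)\Big\}.
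\]

\begin{lem}\label{lem:super}
In both cases there are, for each $j$ and each sign, adapted positive variables $\zeta_i=\zeta_i^{j,\pm}$ with
\begin{equation}\label{e:zeta}
\EE[\zeta_i\,|\,\fF_{i-1}]\le1,\qquad\EE[\sqrt{\zeta_i}\,|\,\fF_{i-1}]\le e^{-\kappa u_j^2},
\end{equation}
such that $H_n^{j,\pm}:=\prod_{i\le n}\zeta_i^{j,\pm}$ satisfies, for $n\in W_j$ and $s\le n$,
\begin{equation}\label{e:level}
\max_\pm\ \ln H_n^{j,\pm}\ge L_j+\frac s2\,u_j\e_n\qquad\text{on }B_n(s).
\end{equation}
\end{lem}

\begin{proof}
Write $u=u_j$. In case II take $\zeta_i=\exp(\pm u\Delta X_i-u^2/2)$, for which \eqref{e:zeta} is immediate.

In case I we use that, for all $z\in\RR$,
\begin{equation}\label{e:arsinh}
e^{\arsinh z}=z+\sqrt{1+z^2}\le1+z+\frac{z^2}2,\qquad f(z):=e^{\frac12\arsinh z}\le1+\frac z2+\frac{z^2}5 .
\end{equation}
For the second bound put $z=\sinh a$ and $t=\tanh a$. Then $4f''(z)=e^{a/2}(1-2t)(1-t^2)$. For $t\le0$ this is at most $\max_{0\le v\le1}(1+2v)(1-v^2)<8/5$. For $0<t<1/2$ it is at most $3^{1/4}<8/5$, and otherwise it is nonpositive. Taylor's formula gives the claim.

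Now set
\[
z_i:=u(\pm\Delta X_i-2u),\qquad\zeta_i:=\exp\big(\arsinh z_i+\tfrac32u^2-2u^4\big).
\]
Since $\EE[z_i|\fF_{i-1}]=-2u^2$ and $\EE[z_i^2|\fF_{i-1}]\le u^2+4u^4$, \eqref{e:zeta} follows from \eqref{e:arsinh}.

Let $b=\e_n(1+\frac s{2n})\le2u$. On $B_n(s)$ we have $\pm(T_n-\theta)>b$ for one of the signs. In case I this implies $\sum_{i\le n}\arsinh(u(\pm\Delta X_i-b))>0$. As $\arsinh$ is $1$-Lipschitz,
\[
\ln H_n^{j,\pm}\ge-nu(2u-b)+\tfrac32nu^2-2nu^4=nub-\tfrac12nu^2-2nu^4 .
\]
In case II this lower bound is obvious. By \eqref{e:window},
\[
nu\e_n-\tfrac12nu^2=\tfrac12\phi_n^2-\tfrac12(\sqrt n\,u-\phi_n)^2\ge\tfrac12\xi_j^2-\tfrac18 .
\]
Together with $2nu^4\le3\xi_j^2u^2$ this gives \eqref{e:level}.
\end{proof}

For large $k$ define the horizon
\[
N=N(k):=\max\{n:\ k\e_n^2\ge1\}.
\]
Then $N/k\to\infty$. Every window containing an index larger than $N$ has $ku_j^2<2$.

\begin{lem}[\textbf{One crossing and two distant crossings}]\label{lem:cross}
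In both cases the following holds.
\begin{enumerate}
\item For $0\le s\le n_j$ we have $\PP\big(\bigcup_{n\in W_j}B_n(s)\big)\le2\exp(-L_j-\frac s2u_{j+1}^2)$.
\item Let $\delta\in(0,1)$, $s\ge0$, $\ell\ge\delta k$ and $n_{i+1}\ge\delta k$. Then, with $C_\delta$ depending only on $\delta$,
\[
\PP\Big(\bigcup_{n\in W_i}\ \bigcup_{n+\ell\le m\le N}B_n(-s)\cap B_m(-s)\Big)\le C_\delta\exp\Big(-L_i+\frac s2u_i^2-(1-\delta)\,\kappa\,\frac{\ell\,\xi_i^2}{n_{i+1}+\ell}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Item (a) follows from \eqref{e:level} and Ville's inequality.

For (b) put $L=L_i-\frac s2u_i^2$. Fix $j\ge i$ and two signs, and write $H^i,H^j$ for the corresponding processes. Let $\nu$ be the first $n\in W_i$ with $H_n^i\ge e^L$, and $\nu=\infty$ if there is none. The process
\[
V_m:=\big(H^i_{m\wedge\nu}\,H^j_m\big)^{1/2}\exp\big(\kappa u_j^2(m-\nu)_+\big)
\]
is a supermartingale. For steps up to time $\nu$ this follows from the first bound in \eqref{e:zeta} and the Cauchy--Schwarz inequality, and for later steps from the second bound.

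Suppose that the event in (b) occurs with $m\in W_j$. Then $ku_j^2\ge1$. By \eqref{e:level} and the monotonicity of $L_j$ and $u_j$, for some choice of signs we have $\nu\le n$ and $H_m^j\ge e^L$. Moreover $m-\nu\ge g_j:=\max\{\ell,n_j-n_{i+1}\}$. Ville's inequality bounds the probability in (b) by
\[
4e^{-L}\sum_{j\ge i,\ ku_j^2\ge1}e^{-\kappa u_j^2g_j}.
\]
Since $n_j\le n_{i+1}+g_j$,
\[
u_j^2g_j\ge\frac{\xi_i^2g_j}{n_{i+1}+g_j}\ge\frac{\xi_i^2\ell}{n_{i+1}+\ell}.
\]
It remains to show that $\sum_je^{-\delta\kappa u_j^2g_j}\le C_\delta$, with $j$ in the same range.

The indices $j=i,i+1$ contribute at most $2$. If $j\ge i+2$ and $n_j\le2n_{i+1}$, each window between $W_i$ and $W_j$ has length at least $n_j/(2\xi_j)$. Hence $u_j^2g_j\ge j-i-1$, which gives a geometric series. If $n_j>2n_{i+1}$, then $u_j^2g_j\ge\xi_j^2/2$. Using $\xi_j^{-1}\le(n_{j+1}-n_j)/n_j$ and $\xi_j^{-2}\le k/n_j$ we obtain
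\[
e^{-\delta\kappa u_j^2g_j}\le C_\delta\,\xi_j^{-3}\le2C_\delta\,k\Big(\frac1{n_j}-\frac1{n_{j+1}}\Big).
\]
These terms sum to at most $C_\delta/\delta$.
\end{proof}

\begin{lem}\label{lem:sum}
For $\delta\in(0,1)$ and all sufficiently large $s$,
\[
\sum_{j:\,n_{j+1}>s}e^{-(\xi_j^2+su_j^2)/2}\le2\Psi((1-\delta)s),\qquad\sum_{j:\,n_{j+1}>s}e^{-\xi_j^2/2}\le2\Psi_0((1-\delta)s).
\]
\end{lem}

\begin{proof}
For $n\in W_{j-1}$ we have $q_n\ge\xi_{j-1}n_j^{-1}e^{-\xi_j^2/2}$. There are at least $n_{j-1}/\xi_{j-1}$ such $n$, so $e^{-\xi_j^2/2}\le2\sum_{n\in W_{j-1}}q_n$. If $s$ is large and $n_{j+1}>s$, these $n$ satisfy $n\ge(1-\delta)s$ and $(1-\delta)\e_n^2\le u_j^2$.
\end{proof}

\section{\textbf{The tradeoff for all admissible error tolerances}}\label{s:general}

\subsection{\textbf{The tradeoff for the tails}}\hfill

\begin{thm}[\textbf{Optimal tails of the deviation frequency and the modulus}]\label{thm:main}
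There are absolute constants $c,C>0$ such that the following holds for every admissible $\epsilon$.
\begin{enumerate}
\item For every Borel set $A$ with $0<|A|<\infty$, all $k\ge k_0(\epsilon,A)$ and every estimator,
\[
\PP_A(\oO\ge k)\ge c\min\{1,\Psi(2k)\},\qquad\PP_A(\m\ge k)\ge c\min\{1,\Psi_0(k)\}.
\]
\item For all $k\ge k_0(\epsilon)$ and all $\PP\in\mM$, the M-estimator of Definition~\ref{def:T} satisfies
\[
\PP(\oO\ge k)\le C\,\Psi(k/200),\qquad\PP(\m\ge k)\le C\,\Psi_0(k/2)+e^{-k^{1/3}}.
\]
Under sub-Gaussian noise the sample mean satisfies the same bounds.
\end{enumerate}
In particular, \eqref{e:master} holds for all large $k$.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Item (a) is Lemma~\ref{lem:lower} with $(2k,2k)$ and $(k,0)$ in place of $(k,\ell)$.

For (b), suppose that $\oO\ge k$. Then there is a deviation after $N$, or there are two deviations in $(k/2,N]$ at distance at least $k/3$. To the first event we apply Lemma~\ref{lem:cross}(a) with $s=0$, recalling that $ku_j^2<2$ for the windows concerned. To the second we apply Lemma~\ref{lem:cross}(b) with $s=0$, $\delta=1/3$ and $\ell=k/3$. Here $n_{i+1}+\ell\le\frac53n_{i+1}\le2n_i$ for large $k$. Since $\kappa\ge1/20$,
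\[
\PP(\oO\ge k)\le C\sum_{j:\,n_{j+1}>k/2}\exp\Big(-L_j-\frac{ku_j^2}{180}\Big).
\]
If $\xi_j^2\le k/1080$ or $\xi_ju_j\le1$, the summand is at most $e^4\exp(-\frac12(\xi_j^2+\frac k{180}u_j^2))$. By Lemma~\ref{lem:sum} these terms contribute at most $C\Psi(k/200)$.

For the other terms, $L_j\ge\xi_j^2/4\ge k/8640+\sqrt{n_j}/8$, so they contribute at most $Ce^{-k/8640}$. This is smaller than $\Psi(k)$ for large $k$, because $\Psi(k)\ge k^{-1}e^{-k\e_k^2}$ and $\e_k\to0$.

For the modulus, Lemma~\ref{lem:cross}(a) gives $\PP(\m\ge k)\le2\sum_{n_{j+1}>k}e^{-L_j}$. The terms with $\xi_ju_j\le1$ contribute at most $C\Psi_0(k/2)$. The others have $L_j\ge\sqrt{n_j}/4$ and contribute at most $e^{-k^{1/3}}$ for large $k$.
\end{proof}

\begin{cor}[\textbf{The Kolmogorov--Erd\H{o}s--Feller test for all estimators}]\label{cor:KEF}
Let $\epsilon$ be admissible. If $\sum_nq_n<\infty$, the M-estimator has almost surely finitely many deviations under every $\PP\in\mM$. If $\sum_nq_n=\infty$, every estimator satisfies $\PP_\theta(\oO=\infty)=1$ for Lebesgue almost every $\theta$.
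\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(b). If the series diverges, item (a) gives $\PP_A(\oO=\infty)\ge c$ for every $A$. Hence $\PP_\theta(\oO=\infty)\ge c$ for almost every $\theta$.

Apply this to the estimators obtained by replacing $Y_1,\dots,Y_r$ with fixed numbers. By Fubini's theorem, for almost every $\theta$ and all $r$,
\[
\PP_\theta(\oO=\infty\,|\,Y_1,\dots,Y_r)\ge c\qquad\PP_\theta\text{-a.s.}
\]
By L\'evy's zero--one law the left-hand side converges to the indicator of $\{\oO=\infty\}$.
\end{proof}

\subsection{\textbf{The tradeoff for the moments}}\hfill

\begin{thm}[\textbf{Series tests}]\label{thm:test}
Let $\epsilon$ be admissible. Let $\sS:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\sS(0)=0$ and $\sS(2x)\le K\sS(x)$ for some $K$ and all large $x$. Put $\sS(\infty)=\infty$. The following are equivalent.
\begin{enumerate}
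\item $\sum_nq_n\,\sS(\e_n^{-2})<\infty$.
\item The M-estimator satisfies $\sup_{\PP\in\mM}\EE[\sS(\oO)]<\infty$.
\item The sample mean satisfies $\EE[\sS(\oO)]<\infty$ for every sub-Gaussian noise.
\item Some estimator satisfies $\EE_\theta[\sS(\oO)]<\infty$ on a set of $\theta$ of positive Lebesgue measure.
\end{enumerate}
The same equivalence holds for $\m$ if the series in \textnormal{(a)} is replaced by $\sum_nq_n\,\sS(n)$.
\end{thm}

\begin{proof}
With $a_k=\sS(k)-\sS(k-1)$ we have $\EE[\sS(\oO)]=\sum_ka_k\PP(\oO\ge k)$. For fixed $\gamma>0$,
\[
\sum_ka_k\Psi(\gamma k)=\sum_nq_nI_n,\qquad I_n:=\sum_{1\le k\le n/\gamma}a_ke^{-\gamma k\e_n^2/2}.
\]
Put $v=\e_n^{-2}$. For large $n$ we have $v\le n/\gamma$, and so
\[
e^{-\gamma/2}\sS(\lfloor v\rfloor)\le I_n\le\sS(v)+\sum_{r\ge0}\sS(2^{r+1}v)\,e^{-\gamma2^{r-1}} .
\]
The doubling condition gives $I_n\asymp\sS(\e_n^{-2})$. Thus (a) is equivalent to $\sum_ka_k\Psi(\gamma k)<\infty$, whatever the value of $\gamma$.

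By Theorem~\ref{thm:main}(b), item (a) implies (b) and (c), and each of these implies (d). Under (d) there is a set $A$ of finite positive measure on which $\EE_\theta[\sS(\oO)]$ is bounded. Theorem~\ref{thm:main}(a) then gives $\sum_ka_k\min\{1,\Psi(2k)\}<\infty$. As $\sS$ is unbounded and $\Psi$ is nonincreasing, $\Psi(2k)<1$ eventually, and (a) follows.

For $\m$ the argument is the same. One uses $\sum_ka_k\Psi_0(\gamma k)=\sum_nq_n\sS(\lfloor n/\gamma\rfloor)$ and the fact that $\sS$ grows at most polynomially.
\end{proof}

\begin{exm}[\textbf{Polynomial tails}]
Let $\e_n=\sqrt{\alpha\ln(n)/n}$ with $\alpha>0$, so that $q_n\asymp n^{-1-\alpha/2}\sqrt{\ln n}$. Put $K=k\ln k$. For $n\ge k$ the factor $e^{-k\e_n^2/2}$ is at most $e^{-\alpha K/(2n)}$, and it is bounded below for $K\le n\le2K$. Hence $\Psi(k)\asymp K^{-\alpha/2}\sqrt{\ln K}$, and Theorem~\ref{thm:main} gives
\[
R(k)\asymp k^{-\alpha/2}(\ln k)^{(1-\alpha)/2},\qquad\inf_{\hat\theta}\sup_{\PP\in\mM}\PP(\m\ge k)\asymp k^{-\alpha/2}(\ln k)^{1/2}.
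\]
More finely, let $n\e_n^2=2r\ln n+\beta\ln\ln n$ for large $n$, with $r>0$ and $\beta\in\RR$. Then $\EE[\oO^r]<\infty$ is attainable if and only if $\beta>3-2r$, whereas $\EE[\m^r]<\infty$ is attainable if and only if $\beta>3$.
\end{exm}

\begin{exm}[\textbf{Weibull type tails}]
For $\e_n=n^{-\gamma}$ with $0<\gamma<1/2$ we obtain $-\ln R(k)\asymp k^{1-2\gamma}$. Upper bounds of this Weibull order appear in \cite{EHS23} under exponential moments. Thus no estimator improves the order, and a conditional variance bound suffices to attain it.
\end{exm}

\section{\textbf{The sharp tradeoff close to the optimal rate}}\label{s:sharp}

\noindent In this section $\epsilon$ is admissible and satisfies
\begin{equation}\label{e:slow}
n\Big(\frac{\phi_{n+1}}{\phi_n}-1\Big)\to0\qquad\text{and}\qquad\sum_nq_n<\infty .
\end{equation}

\begin{thm}[\textbf{The value of $k$ deviations}]\label{thm:sharp}
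Assume \eqref{e:slow}. For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for all sufficiently large $k$.
\begin{enumerate}
\item Every estimator satisfies
\[
\PP_{[0,1]}(\oO\ge k)\ge c\,\Psi((1+\eta)k).
\]
There is an estimator, depending on $\epsilon$, $\eta$ and $k$, such that
\[
\sup_{\PP\in\mM}\PP(\oO\ge k)\le C\,\Psi((1-\eta)k).
\]
It agrees with the M-estimator for all but finitely many $n$.
\item The sample mean satisfies
\[
c\,\Psi\big((1+\eta)k/4\big)\le\PP_\theta(\oO\ge k)\le C\,\Psi\big((1-\eta)k/4\big).
\]
The upper bound holds for every sub-Gaussian noise.
\end{enumerate}
\end{thm}

For $\tau\in(0,1)$ let $k^*(\tau)$ be the least $k$ with $R(k)\le\tau$. Let $\bar k(\tau)$ be the least $k$ for which the Gaussian sample mean has $\PP_\theta(\oO\ge k)\le\tau$.

\begin{cor}[\textbf{One quarter of the deviations}]\label{cor:quarter}
Assume \eqref{e:slow} and $n(\phi_{n+1}^2-\phi_n^2)\to\infty$. This holds, for instance, for $\e_n=(\ln n)^p/\sqrt n$ with $p>1/2$. Then, as $\tau\to0$,
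\[
k^*(\tau)\sim\inf\{s:\Psi(s)\le\tau\}\qquad\text{and}\qquad\frac{k^*(\tau)}{\bar k(\tau)}\to\frac14 .
\]
\end{cor}

\begin{proof}
Fix $\lambda\in(1,2]$. For $n\ge\lambda s$ put $n'=\lceil n/\lambda\rceil\ge s$. Then $\lambda s\e_n^2\ge s\e_{n'}^2$, and $q_n/q_{n'}\le e^{-(\phi_n^2-\phi_{n'}^2)/2}\to0$. The map $n\mapsto n'$ is at most two-to-one, so $\Psi(\lambda s)/\Psi(s)\to0$. The constants $c,C$ in Theorem~\ref{thm:sharp} can therefore be replaced by $1$ at the cost of doubling a small $\eta$. Both assertions follow by inverting the bounds.
\end{proof}

We collect some consequences of \eqref{e:slow}. From here on, constants may depend on the fixed parameters $\delta$, $\gamma$, $M$, $D$, but not on $k$. First, $\phi_{\lceil\lambda k\rceil}/\phi_k\to1$ for each $\lambda>0$, and $\phi_n=n^{o(1)}$. Hence $\xi_ju_j\to0$ and $L_j\ge\xi_j^2/2-1$ for large $j$. Also
\begin{equation}\label{e:slope}
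\e_{n-1}-\e_n\sim\frac{\e_n}{2n},\qquad n\e_n-(n-1)\e_{n-1}\sim\frac{\e_n}2 .
\end{equation}

Call a quantity \textit{negligible} if it is $O(e^{-(1+c)\phi_k^2/2})$ for some $c>0$. A negligible quantity is $o(\Psi(\gamma k))$ for every $\gamma>0$. Indeed, for any integer $M\ge\gamma$, the terms with $Mk\le n\le2Mk$ give
\[
\Psi(\gamma k)\ge\tfrac12\exp\big(-\tfrac12(1+\gamma/M)\phi_{2Mk}^2\big).
\]
For fixed $M$, the terms of $\Psi(\gamma k)$ with $n\le Mk$ have a negligible sum, since $k\e_n^2\ge\phi_n^2/M$ for them.

In both cases of Section~\ref{s:upper} we have the following two facts for large $k$.
\begin{itemize}
\item[(L)] The probability that $T$ deviates after $N$ is at most $C\Psi(k)$. This follows from Lemma~\ref{lem:cross}(a), the bound $ku_j^2<2$, and Lemma~\ref{lem:sum} with $s=2k$.
\item[(E)] For fixed $\delta$ and $M$, the probability that $T$ deviates at some $n\in(\delta k,Mk]$ and at some $m\in[n+\delta k,N]$ is negligible. This follows from Lemma~\ref{lem:cross}(b) with $s=0$ and $\ell=\delta k$: there are $O(\phi_k)$ windows, each with $\xi_i\sim\phi_k$ and $\ell/(n_{i+1}+\ell)\ge\delta/(2M+1)$.
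\end{itemize}

\subsection{\textbf{The upper bound for the sample mean}}\hfill

Fix $\delta\in(0,1/10)$. If $\oO\ge k$, there are deviations $n>\delta k$ and $m\ge n+\ell$, where $\ell=(1-2\delta)k$. By (L) and (E) we may assume $n>k/\delta$ and $m\le N$. For windows with $n_{i+1}>k/\delta$ and large $k$,
\[
(1-\delta)\frac{\ell\,\xi_i^2}{n_{i+1}+\ell}\ge(1-5\delta)\,ku_i^2 .
\]
Lemma~\ref{lem:cross}(b) with $s=0$ and $\kappa=1/8$, followed by Lemma~\ref{lem:sum}, gives $\PP(\oO\ge k)\le C\Psi((1-6\delta)k/4)$. This is the upper bound in Theorem~\ref{thm:sharp}(b).

\sub�section{\textbf{An estimator that attains the optimum}}\hfill

Let $T$ be the M-estimator. Fix $\delta\in(0,1/10)$ and an integer $M\ge240$ with
\[
(1-\delta)^{-1}(1+120/M)^{3/2}\le1+3\delta .
\]
We construct, for large $k$, an estimator with
\begin{equation}\label{e:goal}
\sup_{\PP\in\mM}\PP\big(\oO\ge(1+6\delta)k\big)\le C\,\Psi((1-2\delta)k).
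\end{equation}
Applied with $\lfloor k/(1+6\delta)\rfloor$ in place of $k$ and with small $\delta$, this gives the upper bound in Theorem~\ref{thm:sharp}(a).

\smallskip
\noindent\textit{Step 1: Construction.} Put
\[
e_n:=\frac{k}{2n}\,\e_n,\qquad h_n:=\e_n+e_n,\qquad w_n:=h_{n-1}-h_n>0 .
\]
Let $c_{Mk}:=T_{Mk}$. For $Mk<n\le N$, let $c_n$ be the point of $[c_{n-1}-w_n,c_{n-1}+w_n]$ nearest to $T_n$, and set
\[
p_n:=\frac{c_n-c_{n-1}+w_n}{2w_n}\in[0,1].
\]
Let $\sigma_n=+1$ if the integer part of $\sum_{Mk<i\le n}p_i$ increases at time $n$, and $\sigma_n=-1$ otherwise. Define
\[
\hat\theta_n:=c_n+\sigma_ne_n\quad\text{for }Mk<n\le N,\qquad\hat\theta_n:=T_n\quad\text{otherwise.}
\]
The intervals $[c_n-h_n,c_n+h_n]$ are nested. At time $n$ the left end moves in by $2w_np_n$ and the right end by $2w_n(1-p_n)$. The estimate covers all of this interval except a strip of width $2e_n$, which lies at the left end if $\sigma_n=+1$ and at the right end otherwise.

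The signs have two properties. First, on any interval of indices, the numbers of plus and minus signs differ from $\sum p_n$ and $\sum(1-p_n)$, respectively, by less than $1$. Second,
\begin{equation}\label{e:sign}
\sigma_n(T_n-c_n)\ge0 .
\end{equation}
Indeed, $\sigma_n=+1$ forces $p_n>0$ and hence $T_n\ge c_n$, while $\sigma_n=-1$ forces $p_n<1$ and hence $T_n\le c_n$.

\smallskip
\noindent\textit{Step 2: A good event.} Let $G$ be the event on which
\begin{itemize}
\item[(i)] $T$ has at most $2\delta k+1$ deviations up to $Mk$, and none after $N$;
\item[(ii)] $|T_n-\theta|\le h_n$ for $Mk\le n\le N$;
\item[(iii)] any two indices in $(Mk,N]$ with $|T_n-\theta|>\e_n-e_n$ are less than $120k$ apart.
\end{itemize}
By (E) and (L), condition (i) fails with probability at most $C\Psi(k)$. By Lemma~\ref{lem:cross}(a) with $s=k$ and Lemma~\ref{lem:sum}, condition (ii) fails with probability at most $C\Psi((1-2\delta)k)$.

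For (iii) apply Lemma~\ref{lem:cross}(b) with $s=k$, $\ell=120k$ and $1/2$ in place of $\delta$. Since $n_{i+1}+\ell\le\frac32n_{i+1}\le2n_i$, the window $W_i$ contributes at most $Ce^{-L_i-ku_i^2}$. These terms sum to at most $C\Psi(k)$. Thus $\PP(G^c)\le C\Psi((1-2\delta)k)$.

\smallskip
\noindent\textit{Step 3: Counting the deviations on $G$.} We first show by induction that
\begin{equation}\label{e:inside}
|c_n-\theta|\le h_n\qquad\text{for }Mk\le n\le N .
\end{equation}
If $c_n=T_n$, this is (ii). If $c_n=c_{n-1}+w_n<T_n$, then $c_n-\theta<T_n-\theta\le h_n$ and $c_n-\theta\ge-h_{n-1}+w_n=-h_n$. The remaining case is symmetric.

By \eqref{e:inside}, a deviation of $\hat\theta$ at $n\in(Mk,N]$ implies
\begin{equation}\label{e:miss}
\sigma_n(c_n-\theta)>\e_n-e_n .
\end{equation}
By \eqref{e:sign} it then also implies $|T_n-\theta|>\e_n-e_n$. If there are such deviations, let $n'$ be the first and $n''$ the last. By (iii), $n''-n'<120k$.

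Suppose that $\sigma_{n'}=+1$; the other case is symmetric. For $n'\le n\le n''$,
\[
|c_n-c_{n'}|\le h_{n'}-h_n\le\e_{n'}\Big(1+\frac1{2M}-\Big(1+\frac{120}M\Big)^{-1/2}\Big)<\frac{\e_{n'}}2\le\e_{n'}-e_{n'} .
\]
So $c_n>\theta$ for these $n$, and by \eqref{e:miss} all the deviations carry a plus sign.

By \eqref{e:inside} at $n''$ and \eqref{e:miss} at $n'$, the left end of the interval has moved by
\[
2\sum_{n'<n\le n''}w_np_n=(c_{n''}-h_{n''})-(c_{n'}-h_{n'})\le\theta-c_{n'}+h_{n'}<2e_{n'} .
\]
By \eqref{e:slope}, for these $n$ and large $k$,
\[
w_n\ge(1-\delta)\frac{\e_n}{2n}\ge(1-\delta)\Big(1+\frac{120}M\Big)^{-3/2}\frac{e_{n'}}k\ge\frac{e_{n'}}{(1+3\delta)k}.
\]
Therefore $\sum_{n'<n\le n''}p_n\le(1+3\delta)k$, and $[n',n'']$ contains at most $(1+3\delta)k+2$ plus signs. Together with (i) this gives
\[
\oO\le(1+5\delta)k+3<(1+6\delta)k\qquad\text{on }G,
\]
which proves \eqref{e:goal}.

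\subsection{\textbf{The lower bounds}}\hfill

In this subsection $\PP=\PP_{[0,1]}$ and $\Lambda_n:=k\e_n^2$. For an integer $D$ consider the finite set
\[
F:=\{n\ge Dk:\ \Lambda_n\ge D\}.
\]
We first show how estimates near single indices add up.

\begin{lem}\label{lem:glue}
Fix $\gamma>0$ and $M\ge1$, and let an estimator be given for each $k$. Suppose that for every large $D$, all large $k$ and every $n\in F$ there is an event $E_n$ with
\[
E_n\subseteq\{\oO\ge k\}\cap\Big\{|\bar Y_n-\theta|\ge\e_n\Big(1-\frac{Mk}n\Big)\Big\},\qquad\PP(E_n)\ge b_n:=\frac1{\phi_n}\,e^{-(\phi_n^2+\gamma\Lambda_n)/2}.
\]
Then for each $\delta>0$ we have $\PP(\oO\ge k)\ge c\,\Psi((\gamma+\delta)k)$ for all large $k$.
\end{lem}

\begin{proof}
Let $D\ge2M$. The numbers $z_n=\phi_n(1-Mk/n)$, $n\in F$, are nondecreasing and satisfy $z_n\ge\phi_n/2$ and $z_n^2\ge\phi_n^2-2M\Lambda_n$. For $n<m$ in $F$, Lemma~\ref{lem:pair}(a) with $1-\rho\ge\frac{m-n}{2m}$ gives
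\[
\PP(E_n\cap E_m)\le\frac4{\phi_n}\exp\Big(-\frac{\phi_n^2}2+M\Lambda_n-\frac{(m-n)\e_m^2}{128}\Big).
\]
Let $m=n+jDk$ with $j\ge1$. Then $(m-n)\e_m^2\ge jD$, and also $(m-n)\e_m^2\ge\frac{m-n}m\phi_n^2\ge D\Lambda_n/2$. Hence $(m-n)\e_m^2\ge jD/2+D\Lambda_n/4$. If $D$ is large in terms of $M$ and $\gamma$, the sum of $\PP(E_n\cap E_m)$ over these $m$ is at most $b_n/2$. Fix such a $D$.

Apply Bonferroni's inequality in each residue class of $F$ modulo $Dk$, and average over the classes:
\[
\PP(\oO\ge k)\ge\frac1{2Dk}\sum_{n\in F}b_n=\frac1{2D}\sum_{n\in F}\frac{q_n}{\Lambda_n}\,e^{-\gamma\Lambda_n/2}\ge c\sum_{n\in F}q_ne^{-(\gamma+\delta)\Lambda_n/2}.
\]
It remains to account for the other terms of $\Psi((\gamma+\delta)k)$. Those with $n<Dk$ have a negligible sum. Those with $n\ge Dk$ and $\Lambda_n<D$ sum to at most $e^D\Psi(2k)$, which is at most $C\,\PP(\oO\ge k)$ by Theorem~\ref{thm:main}(a).
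\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:sharp}(a)}]
Fix $\delta\in(0,1/10)$ and an integer $M\ge4/\delta$, and put $k'=(1+3\delta)k$. Let $D$ and then $k$ be large; none of the requirements will depend on the estimator. Fix $n\in F$ and put $a=\e_n/(2n)$. By \eqref{e:slope},
\begin{equation}\label{e:shrink}
\e_{n+j}<\e_n-a(j-\delta k)\qquad\text{for }1\le j\le Mk .
\end{equation}

\noindent\textit{Step 1: A packing argument.} Fix the data. For $z\in I:=[-k',Mk+k']$ consider the parameters
\[
\theta_\pm(z):=\bar Y_n\pm(\e_n-az).
\]
Let $K_\pm(z)$ be the number of integers $1\le j\le\min\{Mk,z+k'\}$ for which $n+j$ is a deviation with respect to $\theta_\pm(z)$.

For given $j\le Mk$, the map $z\mapsto z'=2(j-\delta k)-z$ preserves the interval $[j-k',j+k'-2\delta k]\subseteq I$. This interval has length $2(1+2\delta)k$, and its points satisfy $j\le z+k'$. By \eqref{e:shrink}, $\theta_+(z)-\theta_-(z')>2\e_{n+j}$. So $j$ is counted by $K_+(z)$ or by $K_-(z')$. Summing over $j$,
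\[
\int_I(K_++K_-)\,dz\ge2(1+2\delta)Mk^2 .
\]
Let $B$ be the set of pairs $(\pm,z)$ with $K_\pm(z)\ge k$, and $|B|$ its total length. The integral is at most $2k(Mk+2k')+Mk|B|$. Hence, for all data,
\begin{equation}\label{e:pack}
|B|\ge4\delta k-4k'/M\ge2\delta k .
\end{equation}
Let $E_n$ be the event that the true parameter is $\theta_\pm(z)$ for some $(\pm,z)\in B$. It satisfies the inclusion required in Lemma~\ref{lem:glue}.

\smallskip
\noindent\textit{Step 2: Change of measure.} Let $f_\theta$ be the density of $\mathbf y=(Y_1,\dots,Y_n)$, and put $g=\int_\RR f_\theta\,d\theta$. With $\bar y$ the mean of $\mathbf y$,
\[
f_\theta(\mathbf y)=g(\mathbf y)\sqrt{\frac n{2\pi}}\,e^{-n(\theta-\bar y)^2/2},\qquad\int_{\{1/4\le\bar y\le3/4\}}g(\mathbf y)\,d\mathbf y=\frac12 .
\]
Fix $\mathbf y$ with $1/4\le\bar y\le3/4$. All $\theta_\pm(z)$ are within $2\e_n$ of $\bar y$, so they lie in $[0,1]$. Under $\QQ$ let the later observations be i.i.d.\ $N(\bar y,1)$, and put $U_j=\sum_{i=1}^j(Y_{n+i}-\bar y)$. By Kolmogorov's inequality the event
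\[
\Gamma:=\Big\{\max_{j\le(M+4)k}|U_j|\le\delta k\e_n\Big\}
\]
has $\QQ(\Gamma)\ge1-(M+4)/(\delta^2\Lambda_n)\ge1/2$.

For $\theta=\theta_\pm(z)$, the event $\{K_\pm(z)\ge k\}$ depends only on the next $J=\lfloor z+k'\rfloor\le(M+4)k$ observations. On $\Gamma$, their likelihood ratio with respect to $\QQ$ is
\[
\exp\big((\theta-\bar y)U_J-\tfrac12J(\theta-\bar y)^2\big)\ge\exp\big(-2\delta\Lambda_n-\tfrac12J(\theta-\bar y)^2\big).
\]
Moreover, for large $D$,
\[
(n+J)(\theta-\bar y)^2\le\phi_n^2\Big(1+\frac{z+k'}n\Big)\Big(1-\frac z{2n}\Big)^2\le\phi_n^2\,e^{k'/n}\le\phi_n^2+(1+4\delta)\Lambda_n .
\]
We integrate over $\theta$, where $|d\theta|=a\,dz$, and then over $\mathbf y$. Fubini's theorem and \eqref{e:pack} give
\[
\PP(E_n)\ge\frac12\cdot\frac12\cdot2\delta k\,a\sqrt{\frac n{2\pi}}\;e^{-(\phi_n^2+(1+8\delta)\Lambda_n)/2}
=\frac{\delta\Lambda_n}{4\sqrt{2\pi}\,\phi_n}\,e^{-(\phi_n^2+(1+8\delta)\Lambda_n)/2}.
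\]
Since $\Lambda_n\ge D$, Lemma~\ref{lem:glue} applies with $\gamma=1+8\delta$. It yields $\PP(\oO\ge k)\ge c\,\Psi((1+9\delta)k)$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:sharp}(b)}]
For the sample mean the law of $\oO$ does not depend on $\theta$. Fix $\delta\in(0,1/10)$. For $n\in F$ put $v=(\frac12+\delta)\e_n$ and
\[
E_n:=\{X_n\ge(n+\delta k)\e_n\}\cap\Big\{\max_{j\le k}|X_{n+j}-X_n-vj|\le\delta k\e_n\Big\}.
\]
By \eqref{e:slope}, on $E_n$ we have $X_{n+j}\ge n\e_n+vj>(n+j)\e_{n+j}$ for $1\le j\le k$. So $\oO\ge k$ on $E_n$.

The two events defining $E_n$ are independent. The first has probability
\[
\tail\big(\phi_n(1+\delta k/n)\big)\ge c\,\phi_n^{-1}e^{-\phi_n^2/2-2\delta\Lambda_n}
\]
with an absolute constant $c$. If the increments after time $n$ had mean $v$, the second would have probability at least $1-(\delta^2\Lambda_n)^{-1}\ge1/2$. Changing the measure back, its probability is at least
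\[
\tfrac12\exp\big(-\tfrac12kv^2-v\delta k\e_n\big)\ge\tfrac12e^{-\Lambda_n/8-2\delta\Lambda_n}.
\]
For large $D$, Lemma~\ref{lem:glue} therefore applies with $M=1$ and $\gamma=\frac14+10\delta$. Since $\delta$ is arbitrary, this completes the proof of Theorem~\ref{thm:sharp}.
\end{proof}

\begin{rem}
The proofs show where the factor four comes from. The boundary $n\e_n$ recedes at speed $\e_n/2$. Noise that has reached it can follow it at a cost of only $\e_n^2/8$ per step in the exponent, and the sample mean deviates at every such step. The optimal estimator gives up one end of its interval only in proportion to the movement of that end. Noise that merely follows the boundary leaves the end near $\theta$ almost at rest, and so it produces almost no further deviations.
\end{rem}

\section{\textbf{Outlook}}\label{s:outlook}

\noindent For $\e_n=n^{-\gamma}$ with $0<\gamma<1/2$, Theorem~\ref{thm:main} determines the order of $\ln R(k)$ but not its leading constant. The estimator in Theorem~\ref{thm:sharp}(a) depends on $k$, and we have not determined the best constant for one estimator that serves all $k$. Finally, all results concern a real parameter and a known bound on the conditional variance.

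\end{document}
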